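# The Capacity of Multipurpose Calibration in a Missing Response Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A statistician who adjusts a data file for nonresponse rarely knows what will be estimated from it. Chan and Yam (2014) showed that one set of calibration weights can serve a finite list of estimands. We determine when one file can be doubly robust for every bounded function of the response. The answer depends on how much information the response carries about the covariates. First, we construct explicit, positive and bounded weights that combine many working models. They are efficient for all such functions when a model of each kind is correct. Second, for every continuous outcome model, bounded weights can be doubly robust at the root-$N$ rate if and only if the ratio $f(Y\mid X)/f_Y(Y)$ has tail $O(t^{-1/2})$, uniformly over covariate distributions. Third, we treat all methods that return a probability distribution, including imputation and synthetic data. Their minimax error is governed by the probability of correctly decoding one of $N^{3/2}$ messages sent through the outcome model. If this probability decays as $k^{-\beta}$ for $k$ messages, the minimax exponent is $\min(1/2,3\beta/2)$.

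## 1. Introduction

Calibration (Deville and Särndal, 1992; Wu and Sitter, 2001) produces a weighted file that others can analyze. With missing data it also protects against misspecification. Han and Wang (2013) and Chan and Yam (2014) showed that calibration to several working models is consistent when any one of them is correct. It is efficient when a missingness model and an outcome model are both correct.

Chan and Yam also showed that one set of weights can be efficient for finitely many means $E\,h_l(Y)$. Their Section 5 then considers a producer who does not know which function $h$ will be used. They suggest dividing the range of $Y$ into cells and calibrating to a model for each cell probability. No guarantee is given for that approximation. This leaves open whether efficiency and multiple robustness can hold for all $h$ at once.

The augmented inverse probability weighted (AIPW) estimator of Robins, Rotnitzky and Zhao (1994) has no such difficulty, but as a function of $h$ it is a signed measure. It does not describe a population. Methods that do return a distribution have different guarantees. Fractional hot deck imputation (Kim and Yang, 2014) is general purpose, but it is derived from an outcome model. Kennedy, Balakrishnan and Wasserman (2023) and Luedtke and Fukumizu (2025) fit doubly robust distributions within a chosen family, with guarantees for a projection or a divergence. Cho et al. (2024) debias one distribution for many parameters, given a consistent initial estimate and Donsker conditions. What we seek is a multiply robust version of the plug-in property of Bickel and Ritov (2003).

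We construct weights with this property and find the limits of all such constructions. Regard the outcome model as a communication channel from $X$ to $Y$. Suppose the worst-case tail of $f(Y\mid X)/f_Y(Y)$ decays as $t^{-\alpha}$, and the best probability of decoding one of $k$ messages decays as $k^{-\beta}$. The minimax errors under double robustness are then as follows, up to factors $N^{o(1)}$.

| Object released | Worst-case error for a bounded $h$ |
|---|---|
| Bounded weights on the complete cases | $N^{-\min(1/2,\ \alpha)}$ |
| Any probability distribution | $N^{-\min(1/2,\ 3\beta/2)}$ |
| A signed measure (AIPW, known) | $N^{-1/2}$ |

No smoothness is assumed, and the dimension of $X$ plays no role.

Section 2 defines the weights. Sections 3 and 4 establish their oracle property and multiple robustness. Section 5 contains the two minimax theorems. Examples and related estimators appear in Section 6, and extensions in Section 7. The longer proofs are in the supplement that follows.

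## 2. Calibration Estimators

Let $(x_i,y_i,r_i)$, $i=1,\dots,N$, be independent copies of $(X,Y,R)$, with $N\ge4$. The response $y_i$ is seen only if $r_i=1$. Both $X$ and $Y$ take values in standard Borel spaces, so $Y$ may be a whole vector of survey items. We assume that
$$P(R=1\mid X,Y)=\pi_0(X)\ge\eta$$
for a known $\eta\in(0,1/3]$. We also assume that $Y$ has a conditional density $f(y\mid x)$ with respect to a $\sigma$-finite measure $\nu$. Integrals over $y$ are with respect to $\nu$.

Write $\mu(h)=E\,h(Y)$ and $m_h(x)=E\{h(Y)\mid X=x\}$. The supremum $\sup_h$ runs over measurable $h$ with $|h|\le1$, and it always stands outside the expectation. Constants $C$, and those hidden in $\lesssim$, depend only on $\eta$.

We begin with $n$ units and one working pair: a response probability $\pi$ with values in $[\eta,1]$, and a conditional density $g$. Put $\pi_j=\pi(x_j)$ and
$$a_j(y)=\frac{g(y\mid x_j)}{\sum_{l=1}^n g(y\mid x_l)},$$
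with $a_j=1/n$ where the denominator vanishes.

Shrinking the cells of Chan and Yam to points gives one calibration equation for each $y$. These equations usually have no common solution. They separate, however, if the weight may depend on the response:
$$\sum_i r_i\,w(x_i,y)\,g(y\mid x_i)=\sum_i g(y\mid x_i).$$
Wherever it is finite, a solution is
$$w(x_i,y)=\frac1{\pi_i}\Big\{1+\sum_j a_j(y)\Big(\frac{r_j}{\pi_j}-1\Big)\Big\}^{-1}.\tag{2.1}$$

When $g$ is wrong, (2.1) can be biased even for the true $\pi$, and one indicator $r_j$ can control all the weights. We therefore modify it. Let $\phi(u)=1/(1+u)$ for $u\ge\eta-1$, continued to the left by its cubic Taylor polynomial at $\eta-1$. This function is positive, convex and three times continuously differentiable. Draw independent fair labels $z_i\in\{0,1\}$, and set
$$c_j=\sum_{i:\,z_i\ne z_j}r_ia_j(y_i),\qquad t_{ij}=2r_ia_j(y_i)\,I(z_i\ne z_j)\,I(c_j\le8).$$
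The weights are
$$w_i=\frac{\phi(u_i)}{\pi_i\bar\phi_i},\qquad u_i=\sum_jt_{ij}\Big(\frac{r_j}{\pi_j}-1\Big),\qquad \bar\phi_i=E^*\phi\Big\{\sum_jt_{ij}\Big(\frac{r_j^*}{\pi_j}-1\Big)\Big\}.\tag{2.2}$$
Here $E^*$ averages over independent $r_j^*\sim\mathrm{Bernoulli}(\pi_j)$, with the $t_{ij}$ held fixed. By construction,
$$\sum_jt_{ij}\le2,\qquad\sum_it_{ij}\le16.\tag{2.3}$$
Also $u_i\in[-2,2/\eta]$ and $\bar\phi_i\ge1$. Hence $0<w_i\le b_0$ for a constant $b_0=b_0(\eta)\ge1$.

Now suppose that there are $J$ working models for $\pi_0$ and $K$ for $f$, with $\log J,\log K\le N$. Each may be fitted by any method, and fitted probabilities are truncated to $[\eta,1]$. Split the sample into two halves. Apply (2.2) within each half, using a pair $(\pi,g)$ obtained from the other half.

To obtain the pair, split that other half again. Fit all models on one part. On the other part, compute the averages $\bar\psi_{kl}$ of
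$$\psi_{kl}=(r-\hat\pi_k)^2-(r-\hat\pi_l)^2\qquad\text{or}\qquad\psi_{kl}=r\,\frac{\hat g_l-\hat g_k}{\hat g_l+\hat g_k},$$
with $0/0=0$. In each family, choose the $k$ minimizing $\max_l\bar\psi_{kl}$. The calibration estimator is
$$\hat\mu_{\rm CAL}(h)=\sum_{i=1}^Nr_ip_ih(y_i),\qquad p_i=w_i/N.$$
The weights do not involve $h$.

## 3. Oracle Property

An oracle who knows $h$, $\pi_0$ and $f$ could use
$$\tilde\mu(h)=\frac1N\sum_{i=1}^N\Big[m_h(x_i)+\frac{r_i}{\pi_0(x_i)}\{h(y_i)-m_h(x_i)\}\Big].$$
Its variance is $V_{\rm semi}(h)/N$, where $V_{\rm semi}(h)$ is the semiparametric efficiency bound (Hahn, 1998).

Measure the errors of a working pair by
$$\delta^2(\pi)=E\{\pi(X)-\pi_0(X)\}^2,\qquad H^2(g)=E\int\big\{\sqrt{g(y\mid X)}-\sqrt{f(y\mid X)}\big\}^2 .$$
Only the best model of each kind will matter. Define
$$\delta_N^2=\min_jE\,\delta^2(\hat\pi_j)+\frac{\log J}N,\qquad H_N^2=\min_kE\,H^2(\hat g_k)+\frac{\log K}N,$$
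taking the larger value over the two halves. Let $f_Y$ be the marginal density of $Y$, and put
$$L=L(X,Y)=\frac{f(Y\mid X)}{f_Y(Y)},\qquad \sigma_N=E\min(1,L/N)=\frac1N\int_0^NP(L>t)\,dt .$$
The number $\sigma_N$ depends on the true law alone. It tends to zero for every fixed law.

**Lemma 1.** *For all laws and working models as in Section 2,*
$$\sup_hE|\hat\mu_{\rm CAL}(h)-\tilde\mu(h)|\le C\rho_N,$$
*where*
$$\rho_N=\Big(\frac{\delta_N+H_N+\sqrt{\sigma_N}}N\Big)^{1/2}+\delta_NH_N+\min(\sigma_N,\delta_N\sqrt{\sigma_N}).$$

Rescaling the weights to sum to one changes the estimator by at most $|\hat\mu_{\rm CAL}(1)-1|$. (Use a fixed distribution if there are no respondents.) Since $\tilde\mu(1)=1$, Lemma 1 also holds after rescaling.

**Theorem 2 (Semiparametric efficiency).** *Fix the law of $(X,Y,R)$. Suppose that $\delta_N+H_N\to0$ and*
$$\delta_NH_N+\min(\sigma_N,\delta_N\sqrt{\sigma_N})=o(N^{-1/2}).$$
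*Then $\sup_hE|\hat\mu_{\rm CAL}(h)-\tilde\mu(h)|=o(N^{-1/2})$. In particular, for every bounded $h$,*
$$\sqrt N\{\hat\mu_{\rm CAL}(h)-\mu(h)\}\to N(0,V_{\rm semi}(h))\quad\text{in distribution}.$$
*If $\pi_0$ is known and used as the only missingness model, then $\hat\mu_{\rm CAL}(h)$ is exactly unbiased. If also $H_N\to0$, the same limit holds for every square integrable $h$.*

Call a working model *correct* if its fit has $E\delta^2=O(1/N)$ or $EH^2=O(1/N)$, respectively. This is the usual parametric rate. Substitution in Theorem 2 gives the following.

**Corollary 3 (Oracle property).** *Suppose that one model of each kind is correct and $\log(2J)\log(2K)=o(N)$. Suppose also that $\sigma_N\log(2J)\to0$ or $\sigma_N=o(N^{-1/2})$. Then the same weights are efficient for every bounded $h$. For fixed $J$ and $K$, these rate conditions always hold.*

## 4. Multiple Robustness

We next allow all models of one kind to be wrong.

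**Theorem 4 (Robustness).** *For all laws and working models as in Section 2,*
$$\sup_hE|\hat\mu_{\rm CAL}(h)-\mu(h)|\lesssim N^{-1/2}+\min(\delta_N,\ H_N+\sigma_N).$$
*For fixed $J$ and $K$, the error is $O(N^{-1/2})$ if any missingness model is correct. It is $O(N^{-1/2}+\sigma_N)$ if any outcome model is correct.*

This follows from Lemma 1, because $E|\tilde\mu(h)-\mu(h)|\lesssim N^{-1/2}$ and $\delta_N,H_N,\sigma_N$ are bounded.

The term $\sigma_N$ has no counterpart for an estimator designed for one $h$. It is $O(N^{-1/2})$ exactly when $P(L>t)=O(t^{-1/2})$. The next section shows that it is a real cost of serving all estimands.

## 5. Limits of Multipurpose Calibration

Fix any conditional density $f$, and suppose that $\nu$ has no atoms. Let $\mathcal M(f)$ consist of all laws as in Section 2 for which

- the conditional density of $Y$ is $f$, or
- $\pi_0\equiv1/2$.

The covariate law $P_X$ is unrestricted. This is the simplest double robustness problem, with one fully specified model of each kind. Lower bounds for it carry over to every larger collection of models.

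Let $\mathcal R_N^b(f)$ be the infimum of
$$\sup_{\mathcal M(f)}\sup_hE\Big|\sum_ir_ip_ih(y_i)-\mu(h)\Big|$$
over all weights with $|p_i|\le b/N$. The weights may be randomized and may depend on $f$ and on all observed data, but not on $h$. Define $\mathcal R_N(f)$ in the same way for estimators $\hat Q(h)=\int h\,d\hat Q$, where $\hat Q$ is any data-dependent probability distribution. This class contains normalized nonnegative weights of any size. It also contains single, multiple and fractional imputation, and synthetic data.

Two functions of $f$ determine these risks:
$$\Lambda(t)=\sup_{P_X}P(L>t),\qquad \kappa(k)=\sup_{x_1,\dots,x_k}\frac1k\int\max_{j\le k}f(y\mid x_j).$$
To interpret $\kappa(k)$, choose one of $x_1,\dots,x_k$ uniformly and reveal only its response. Then $\kappa(k)$ is the best probability of identifying the choice. Note that $k\kappa(k)$ is nondecreasing.

**Theorem 5 (Weighting).** *For every $f$, $N$ and $b\ge b_0$,*
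$$N^{-1/2}+\Lambda(20bN)\ \lesssim\ \mathcal R_N^b(f)\ \lesssim\ N^{-1/2}+\frac1N\int_0^N\Lambda(t)\,dt .$$
*The weights of Section 2 achieve the upper bound. In particular, $\mathcal R_N^b(f)=O(N^{-1/2})$ if and only if $\Lambda(t)=O(t^{-1/2})$.*

**Theorem 6 (All probability distributions).** *Let $k_N=\lceil N^{3/2}\rceil$. For every $f$ and $N$,*
$$N^{-1/2}+\kappa(k_N)\ \lesssim\ \mathcal R_N(f)\ \lesssim\ (\log N)^3N^{-1/2}\max_{k\le k_N}k^{1/3}\kappa(k).$$

The constants do not depend on $f$. The supplement also proves that
$$\tfrac12\Lambda(2k)\le\kappa(k)\le\Lambda(t)+t/k\qquad(t>0).\tag{5.1}$$

Define
$$\alpha=\liminf_{t\to\infty}\frac{-\log\Lambda(t)}{\log t},\qquad\beta=\liminf_{k\to\infty}\frac{-\log\kappa(k)}{\log k}.$$

**Corollary 7.** *For fixed $f$ and $b\ge b_0$,*
$$\liminf_{N\to\infty}\frac{-\log\mathcal R_N^b(f)}{\log N}=\min\Big(\frac12,\alpha\Big),\qquad\liminf_{N\to\infty}\frac{-\log\mathcal R_N(f)}{\log N}=\min\Big(\frac12,\frac{3\beta}2\Big).$$
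*Each risk tends to zero if and only if $\kappa(k)\to0$.*

The exponents follow from the two theorems and the monotonicity of $\Lambda(t)$ and $k\kappa(k)$. For the last assertion, (5.1) shows that $\Lambda$ and $\kappa$ vanish together. When they do, the rescaled calibration weights give a uniformly consistent probability distribution.

The lower bound in Theorem 6 comes from a conflict between the two working models. Consider a response that reveals its covariate. If the missingness model is right, that response must also stand in for a nonrespondent. If the outcome model is right, it must not. AIPW meets both demands by subtracting mass, which a probability distribution cannot do. The producer must therefore find out whether the missingness model is wrong. With unknown $P_X$, this becomes impossible at about $N^{3/2}$ distinguishable covariate values.

## 6. Special Cases and Relationship to Existing Estimators

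**A few items.** Let $Y\in\mathbb R^d$ have a conditional Lebesgue density bounded by $A$. For any set $D$,
$$\sigma_N\le P(Y\notin D)+A\nu(D)/N.$$
Take $D$ to be a ball of radius $\epsilon N^{1/(2d)}$, with $\epsilon$ arbitrarily small. This gives $\sigma_N=o(N^{-1/2})$ whenever $E|Y|^d<\infty$. For the scalar response of Chan and Yam, a bounded conditional density and a finite mean therefore make the extra term negligible.

**A sharp threshold.** Let $X\in[0,1)$ and $Y=X+U$ modulo one, where $U$ is independent noise with density $\beta u^{\beta-1}$ on $(0,1)$ and $0<\beta<1$. A set $D$ has conditional probability at most $\nu(D)^\beta$. Concavity gives $\kappa(k)\le k^{-\beta}$, with equality for equally spaced covariates. Since $f_Y\ge\beta$, we also have $\Lambda(t)\le t^{-\beta/(1-\beta)}$.

For $\beta\ge1/3$ our weights therefore attain the root-$N$ rate. For $\beta<1/3$ no probability distribution does. Thus the tail exponent $1/2$ cannot be lowered in general, even if imputation is allowed.

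**Many items.** Let $Y=X+Z$, where $Z\sim N(0,I_d)$ and $|X|^2\le\gamma d$ for a fixed $\gamma>0$. The Shannon capacity is $\mathcal C=\frac d2\log(1+\gamma)$. Suppose that $\mathcal C/\log N\to c\in(0,\infty)$. Then:

- bounded weights can be uniformly consistent if $c<1$, and cannot if $c>1$;
- a probability distribution can be uniformly consistent if $c<3/2$, and cannot if $c>3/2$.

To verify this, let $q_\gamma$ be the $N(0,(1+\gamma)I_d)$ density. Then
$$\log\frac{f(Y\mid X)}{q_\gamma(Y)}=\mathcal C+\frac{|X|^2+2X^TZ-\gamma|Z|^2}{2(1+\gamma)}.$$
Markov's inequality gives $P\{q_\gamma(Y)>sf_Y(Y)\}\le1/s$. Together with Gaussian tail bounds, this makes $\Lambda(N^{c+\epsilon})$ polynomially small in $N$.

Conversely, take $X\sim N(0,\gamma'I_d)$ conditioned on the constraint, with $\gamma'<\gamma$ close to $\gamma$. Eventually $f_Y\le2q_{\gamma'}$, so $\Lambda(N^{c-\epsilon})\to1$. Now apply Theorems 5 and 6 and (5.1). In this model, imputation raises the number of items that one file can serve jointly by exactly one half.

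**Existing estimators.** If $g$ does not depend on $x$, then (2.1) gives normalized inverse probability weights. If $\pi$ is constant, it gives
$$\sum_jg(y\mid x_j)\Big/\sum_jr_jg(y\mid x_j).$$
This ratio underlies the fractional weights of Kim and Yang (2014), and it is the balance heuristic of Veach and Guibas (1995). The link between multiple robustness and combining models within a doubly robust estimator was made by Li, Gu and Liu (2020). Our sample splitting follows Chernozhukov et al. (2018). The selection rule is a $\rho$-type rule (Baraud, Birgé and Sart, 2017), using the test statistic of Suresh (2021).

## 7. Related Extensions

Unbounded estimands can be handled by truncation, because the weights are bounded. Truncating $h$ at level $s$ in Lemma 1 gives, for $p>1$,
$$E|\hat\mu_{\rm CAL}(h)-\tilde\mu(h)|\lesssim s\rho_N+s^{1-p}E|h(Y)|^p.$$
Optimizing $s$ gives the bound $C\|h\|_p\,\rho_N^{1-1/p}$.

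Estimands that involve a discrete covariate $V$ are covered by treating $(V,Y)$ as the response. If $V$ can take infinitely many values, then $\kappa\equiv1$. By Theorem 6, no weighted, imputed or synthetic population is then uniformly doubly robust for all bounded functions of $V$ and a continuous $Y$.

Some questions remain open. The upper bound in Theorem 6 contains a logarithmic factor, and we have not determined the exact risk of unbounded weights. When only one kind of model is correct, we prove a rate but no limit distribution. Finite sample performance has not been studied numerically.

## Supplement: Proof of the Main Results

We use the Efron–Stein inequality in the following form. If $T$ is a function of independent variables and $T_{(j)}$ does not involve the $j$th, then $\operatorname{Var}T\le\sum_jE(T-T_{(j)})^2$.

### S1. Three technical lemmas

Write $\xi_j=r_j/\pi_j-1$ and $\Delta_j=\pi_0(x_j)/\pi_j-1$. Thus $E(\xi_j\mid x_j)=\Delta_j\in[\eta-1,1/\eta]$.

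**Lemma 8.** *Fix the covariates and numbers $t_j\ge0$ with $\sum t_j\le2$. Let $q=\sum t_j^2$, $U=\sum t_j\xi_j$ and $v=\sum t_j\Delta_j$. Let $\bar\phi$ be the mean of $\phi(U)$ when $r_j\sim\mathrm{Bernoulli}(\pi_j)$. Then $0\le\bar\phi-1\lesssim q$, and*
$$|E\phi(U)/\bar\phi-\phi(v)|\lesssim\sum_jt_j|\Delta_j|(t_j+q).$$

*Proof.* Let $E_s$ correspond to success probabilities $\pi_j(1+s\Delta_j)$, for $0\le s\le1$. Under it, $U$ has mean $sv$ and variance $O(q)$. Put $D(s)=E_s\phi(U)-\phi(sv)$. Convexity and Taylor's formula give $0\le D(0)=\bar\phi-1\lesssim q$.

Changing $r_j$ from 0 to 1 moves $U$ by $t_j/\pi_j$. Hence
$$D'(s)=\sum_jt_j\Delta_j\{E_s\phi'(U)-\phi'(sv)+O(t_j)\}.$$
Taylor's formula also gives $E_s\phi'(U)-\phi'(sv)=O(q)$. Finally,
$$E\phi(U)-\bar\phi\,\phi(v)=D(1)-D(0)+D(0)\{1-\phi(v)\},$$
and $|1-\phi(v)|\lesssim|v|$. ∎

**Lemma 9.** *For densities $f_1,\dots,f_n$, let $\Gamma(f)=\int\sum f_j^2/\sum f_j$. Then*
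$$\Gamma(g)\le2\Gamma(f)+18\sum_j\int(\sqrt{f_j}-\sqrt{g_j})^2.$$
*If $f_j=f(\cdot\mid x_j)$ with independent $x_j\sim P_X$, then $E\Gamma(f)\le10n\sigma_n$.*

*Proof.* The gradient of $z\mapsto\|z\|_4^2/\|z\|_2$ has Euclidean norm at most 3. Apply this to the vectors $(\sqrt{f_j})$ and $(\sqrt{g_j})$, square and integrate. This proves the first claim.

For the second, fix $y$ with $0<f_Y(y)<\infty$. The variables $L_j=L(x_j,y)$ are independent with mean one. Put $s=E\{L_1\min(1,L_1/n)\}$. Since $\int sf_Y=\sigma_n$, it suffices to show that
$$E\Big(\sum L_j^2\Big/\sum L_j\Big)\le10ns.$$
The ratio is at most $\sum L_j$, which settles the case $s\ge1/4$.

Otherwise $\sum\min(L_j,n)$ has mean at least $3n/4$ and variance at most $n^2s$. So $P(\sum L_j<n/2)\le16s$, and this event contributes at most $8ns$. On its complement the ratio is at most $\sum L_j\min(1,2L_j/n)$, which contributes at most $2ns$. ∎

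**Lemma 10.** *The selected pair satisfies $E\delta^2(\pi)\lesssim\delta_N^2$ and $EH^2(g)\lesssim H_N^2$.*

*Proof.* Condition on the fits. In both families $|\psi_{kl}|\le1$ and $\psi_{kl}=-\psi_{lk}$. We first show that
$$E\psi_{kl}\le6e_k^2-e_l^2/8,\qquad E\psi_{kl}^2\lesssim e_k^2+e_l^2.\tag{S.1}$$
For missingness models this holds with $e_k=\delta(\hat\pi_k)$, since $E\psi_{kl}=e_k^2-e_l^2$ and $|\psi_{kl}|\le2|\hat\pi_k-\hat\pi_l|$.

For outcome models, take integrals and norms under $\pi_0\,dP_X\,d\nu$. Let $e_k=\|\sqrt{\hat g_k}-\sqrt f\|$, which is comparable to $H(\hat g_k)$. Let $d^2=\int(\hat g_l-\hat g_k)^2/(\hat g_l+\hat g_k)$, so that
$$|e_l-e_k|\le d\le\sqrt2(e_k+e_l).$$
Under $\hat g_k$, the variable $\psi_{kl}$ has mean $-d^2/2$ and second moment at most $d^2$. Writing $\sqrt f=\sqrt{\hat g_k}+(\sqrt f-\sqrt{\hat g_k})$ gives
$$E\psi_{kl}\le-d^2/2+2de_k+e_k^2,\qquad E\psi_{kl}^2\le(d+e_k)^2.$$
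These inequalities imply (S.1).

Let $*$ index the smallest $e_k$ in a family of size $K\ge2$. By Bernstein's inequality, with probability at least $1-Ke^{-s}$,
$$\bar\psi_{*l}\le U-e_l^2/16\quad\text{for all }l,\qquad U=C(e_*^2+s/N).$$
The selected index $\hat k$ then satisfies
$$e_{\hat k}^2/16-U\le\bar\psi_{\hat k*}\le\max_l\bar\psi_{*l}\le U.$$
Integrating over $s$ proves the claim. A family of size one needs no selection. ∎

### S2. Proofs of Lemma 1 and Theorem 2

Work in one half, of size $n\ge N/3$. Condition on its working pair and its covariates. Write $O_1(a)$ for a variable whose conditional mean absolute value is $\lesssim a$.

**Notation and basic bounds.** Put $f_j=f(\cdot\mid x_j)$, $g_j=g(\cdot\mid x_j)$, $m_j=m_h(x_j)$ and $H_j^2=\int(\sqrt{f_j}-\sqrt{g_j})^2$. Define
$$A=\sum g_j,\qquad B=\sum f_j,\qquad M=\sum a_j^2,$$
$$\mathcal D=\sum\Delta_j^2,\qquad\mathcal H=\sum H_j^2,\qquad\Gamma=\Gamma(f),$$
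$$\mathcal B=\sqrt{\mathcal{DH}}+\min(\Gamma,\sqrt{\mathcal D\Gamma}),\qquad\mathcal V=\sqrt n\,(\sqrt{\mathcal D}+\sqrt{\mathcal H}+\sqrt\Gamma).$$

Let $d_j=\int(\sqrt A-\sqrt B)^2a_j$. The triangle inequality gives $\sum d_j\le\mathcal H$. Call $j$ *good* if $d_j\le1$, and *bad* otherwise. At most $\mathcal H$ indices are bad.

We have $Aa_j=g_j$ and $B\le2A+2(\sqrt A-\sqrt B)^2$. With the Cauchy–Schwarz inequality, these give, for good $j$,
$$\int Ba_j\le4,\qquad\int|A-B|a_j\le\sqrt{10d_j}.\tag{S.2}$$

Set $\tau_j=\int\{f_j+B(a_j+M)\}a_j$ for good $j$, and $\tau_j=1$ for bad $j$. Both $\int BM$ and $\sum_j\int f_ja_j$ are at most $2\Gamma(g)+2\mathcal H$. By Lemma 9,
$$\tau_j\le9,\qquad\int BM+\sum\tau_j\lesssim\Gamma+\mathcal H.$$
Split each $\tau_j$ into two parts in the ratio $\Gamma:\mathcal H$. The parts are bounded, and their sums are $O(\Gamma)$ and $O(\mathcal H)$. The Cauchy–Schwarz inequality and $|\Delta_j|\lesssim1$ now yield
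$$\sum_j|\Delta_j|(\tau_j+\sqrt{d_j}+H_j)\lesssim\mathcal B,\qquad\sum_j(\sqrt{\tau_j}+\sqrt{d_j}+H_j+|\Delta_j|)\lesssim\mathcal V.\tag{S.3}$$

Let $\tilde c_j=\sum_ia_j(y_i)\ge c_j$, where the sum includes unobserved responses. For good $j$, it has mean at most 4 and variance at most $\tau_j$. Therefore
$$E\tilde c_j^2\lesssim1,\qquad E\{c_jI(c_j>8)\}\le\tau_j\qquad(j\text{ good}).\tag{S.4}$$

Finally put $e_i=r_ih(y_i)/\pi_i$ and $q_i=\sum_jt_{ij}^2\le4M(y_i)$. We shall expand
$$T=\sum_ir_iw_ih(y_i)=\sum_ie_i\phi(u_i)/\bar\phi_i.$$

**Step 1: the response indicators.** Fix $z\in\{0,1\}$. Let $\mathcal I=\{i:z_i=z\}$, and let $T^z$ be the part of $T$ with $i\in\mathcal I$. Let $\mathcal F$ be generated by all labels and by $(r_i,y_i)_{i\in\mathcal I}$.

For $i\in\mathcal I$, the quantities $e_i$, $t_{ij}$ and $\bar\phi_i$ are $\mathcal F$-measurable. The $r_j$ with $j\notin\mathcal I$ remain independent given $\mathcal F$. By the definition of $\tau_j$ for good $j$, and by (2.3) for bad $j$,
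$$E\sum_it_{ij}(t_{ij}+q_i)\lesssim\tau_j.$$
Lemma 8 and (S.3) then give
$$E(T^z\mid\mathcal F)=\sum_{i\in\mathcal I}e_i\phi\Big(\sum_jt_{ij}\Delta_j\Big)+O_1(\mathcal B).\tag{S.5}$$

Let $W=T^z+\sum_{j\notin\mathcal I}m_j(\xi_j-\Delta_j)$. For $j\notin\mathcal I$, let $\nabla_j$ be its change when $r_j$ moves from 0 to 1. By (2.3), $|\nabla_j|\lesssim1$. Since $\phi'(0)=-1$ and $\bar\phi_i=1+O(q_i)$, the mean value theorem gives
$$|\nabla_j|\lesssim\Big|m_j-\sum_{i\in\mathcal I}e_it_{ij}\Big|+\sum_{i\in\mathcal I}t_{ij}(|u_i|+t_{ij}+q_i).\tag{S.6}$$
Now $E(|u_i|\mid\mathcal F)\lesssim\sqrt{q_i}+\sum_jt_{ij}|\Delta_j|$. So the second terms of (S.6), summed over $j$, have expectation
$$\lesssim\Big(n\int BM\Big)^{1/2}+\sum_j|\Delta_j|\lesssim\mathcal V.$$

The first term of (S.6) is $O(1)=O(\tau_j)$ for bad $j$. For good $j$, (S.4) shows that $\sum_ie_it_{ij}$ differs by $O_1(\tau_j)$ from
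$$S_j=2\sum_{i\ne j}I(z_i\ne z_j)e_ia_j(y_i).$$
Given $z_j$, this is a sum of independent terms with variance $O(\tau_j)$. Its mean satisfies
$$ES_j-m_j=\int h(B-A)a_j+\int h(g_j-f_j)-\int hf_ja_j+\sum_{i\ne j}\Delta_i\int hf_ia_j.$$
The absolute values of the last terms sum over $j$ to at most $\sum_i|\Delta_i|$. The other terms are $O(\sqrt{d_j}+H_j+\tau_j)$, by (S.2).

Thus (S.3) gives $E\sum_j|\nabla_j|\lesssim\mathcal V$. Because $\nabla_j^2\lesssim|\nabla_j|$, the Efron–Stein inequality gives $E\operatorname{Var}(W\mid\mathcal F)\lesssim\mathcal V$. Combining this with (S.5) for both labels,
$$T=\sum_ie_i\phi\Big(\sum_jt_{ij}\Delta_j\Big)-\sum_jm_j(\xi_j-\Delta_j)+O_1(\mathcal B+\sqrt{\mathcal V}).\tag{S.7}$$

**Step 2: removing the cap.** Put
$$V_i=2\sum_{j\text{ good}}I(z_j\ne z_i)a_j(y_i)\Delta_j,\qquad T'=\sum_ie_i\phi(V_i).$$
The first sum in (S.7) differs from $T'$ by at most a constant times
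$$\sum_{j\text{ good}}|\Delta_j|c_jI(c_j>8)+\sum_{j\text{ bad}}|\Delta_j|=O_1(\mathcal B).$$

The difference $T'-\sum e_i$ is a function of the independent triples $(z_i,r_i,y_i)$. Delete its $j$th term, and delete the $j$th summand of every $V_i$. The result does not involve unit $j$, and the change is
$$\lesssim|V_j|+I(j\text{ good})|\Delta_j|\tilde c_j.$$
Jensen's inequality and (S.2) give $\sum_jEV_j^2\le16\mathcal D$. By (S.4) and the Efron–Stein inequality,
$$\operatorname{Var}\Big(T'-\sum e_i\Big)\lesssim\mathcal D\lesssim\mathcal V.\tag{S.8}$$

**Step 3: the bias.** Let $V(y)=\sum_{j\text{ good}}a_j(y)\Delta_j$. Given $y_i=y$, the variable $V_i$ has mean $V(y)-I(i\text{ good})a_i(y)\Delta_i$. Its variance is at most $\sum_{j\text{ good}}a_j(y)^2\Delta_j^2$. Taylor's formula gives
$$ET'=\int h\,\phi(V)\Big(B+\sum_i\Delta_if_i\Big)+O\Big(\sum_j|\Delta_j|\tau_j\Big).$$
Since $V\ge\eta-1$, we have $\phi(V)=1/(1+V)$. The integral therefore equals
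$$\sum_im_i+\int h\,\frac{\sum_i\Delta_if_i-BV}{1+V}.$$
The numerator can be written as
$$\sum_i\Delta_i(f_i-g_i)+\sum_{j\text{ bad}}\Delta_jg_j+(A-B)V.$$
Its $L_1$ norm is $O(\mathcal B)$, by (S.2) and (S.3). Hence $ET'=\sum m_i+O(\mathcal B)$.

Also $Ee_i=(1+\Delta_i)m_i$. So (S.8) gives
$$T'=\sum_i(e_i-\Delta_im_i)+O_1(\mathcal B+\sqrt{\mathcal V}).$$
Substitution in (S.7) yields
$$T=\sum_i\Big[m_i+\frac{r_i}{\pi_i}\{h(y_i)-m_i\}\Big]+O_1(\mathcal B+\sqrt{\mathcal V}).$$
Replacing $\pi_i$ by $\pi_0(x_i)$ adds a centered term with variance $O(\mathcal D)$.

Now average over the covariates and the working pair. Lemmas 9 and 10 give
$$E\mathcal D\lesssim n\delta_N^2,\qquad E\mathcal H\lesssim nH_N^2,\qquad E\Gamma\lesssim n\sigma_N.$$
The Cauchy–Schwarz and Jensen inequalities then give $E(\mathcal B+\sqrt{\mathcal V})\lesssim n\rho_N$. Adding the two halves proves Lemma 1. ∎

**Proof of Theorem 2.** The first part follows from Lemma 1 and the central limit theorem.

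If $\pi=\pi_0$, then $E\{\phi(u_i)\mid\mathcal F\}=\bar\phi_i$ for $i\in\mathcal I$. Thus $E(T^z\mid\mathcal F)=\sum_{\mathcal I}e_i$, which proves unbiasedness. For any square integrable $h$, the Efron–Stein inequality and (2.3) give
$$\operatorname{Var}(T^z\mid\mathcal F)\lesssim\sum_j\Big(\sum_{i\in\mathcal I}t_{ij}|e_i|\Big)^2\le32\sum_{i\in\mathcal I}e_i^2.$$
So both $\hat\mu_{\rm CAL}(h)$ and $\tilde\mu(h)$ have variance $\lesssim Eh(Y)^2/N$. Both are linear in $h$. Approximating $h$ in $L_2$ by bounded functions completes the proof. ∎

### S3. Proofs of Theorem 5 and (5.1)

The upper bound is Theorem 4 with the working pair $(1/2,f)$.

The lower bound $N^{-1/2}$ holds for every estimator, by the usual two-point argument. Take $X$ constant and $\pi_0=1/2$, and let two disjoint response sets have probabilities $1/2\pm N^{-1/2}/4$, in either order.

For the other term we use random coding with a threshold decoder (Shannon, 1957). Fix $P_X$ and $k$. Let $\mathcal E=\{(x,y):L(x,y)>2k\}$ and $a=P(L>2k)$. Draw $\zeta_1,\dots,\zeta_k$ independently from $P_X$, and let $F_j$ be the response law at $\zeta_j$. Define disjoint sets
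$$D_j=\{y:(\zeta_j,y)\in\mathcal E,\ (\zeta_l,y)\notin\mathcal E\text{ for all }l\ne j\}.$$
By Markov's inequality, each $y$-section of $\mathcal E$ has $P_X$-measure at most $1/(2k)$. Also $(P_X\times P_Y)(\mathcal E)\le a/(2k)$. Therefore
$$a/2\le EF_j(D_j)\le a,\qquad EF_j(D_l)\le a/(2k)\quad(l\ne j).\tag{S.9}$$

This proves the first inequality in (5.1). For the second, take any $x_1,\dots,x_k$ and any disjoint sets $D_j$, and let $P_X$ be uniform on that list. Then
$$\frac1k\sum_jF_j(D_j)\le P(L>t)+\frac tk\sum_jP_Y(D_j)\le\Lambda(t)+\frac tk.$$

Return to the random $\zeta_j$, with $k$ the least even integer at least $8bN$. Then $2k\le20bN$. Pair the indices. Give the two members of each pair opposite random signs $s_j$, independently across pairs.

Each unit has a latent index $j$, covariate $\zeta_j$ and response law $F_j$, with
$$P(\text{index }j,\ R=1)=\frac1{2k},\qquad P(\text{index }j,\ R=0)=\frac{1+s_j}{2k}.$$
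This law has $\pi_0\ge1/3$ and lies in $\mathcal M(f)$, even if some $\zeta_j$ coincide. Take $h=\sum_js_jI_{D_j}$, and let $j'$ be the partner of $j$. Averaging over $\zeta$ and $s$,
$$E\mu(h)=\frac1{2k}\sum_jE\{F_j(D_j)-F_j(D_{j'})\}\ge\frac a4-\frac a{4k}.$$

Condition on $\zeta$, the latent indices and the observed data. The sign of a pair remains uniform unless some nonrespondent has an index in that pair. A given unit is such a nonrespondent with probability $1/k$, independently of the other units. By (S.9), $P(r_i=1,\ y_i\in\bigcup D_j)\le3a/4$. Hence any weights with $|p_i|\le b/N$ satisfy
$$\Big|E\sum_ir_ip_ih(y_i)\Big|\le b\cdot\frac{3a}4\cdot\frac Nk.$$
The average bias is thus at least $a/4-abN/k\ge a/8$ in absolute value. Take the supremum over $P_X$. ∎

### S4. Proof of the lower bound in Theorem 6

The use of heavy indices to conceal light ones comes from two-sample testing (Valiant, 2011; Batu et al., 2013).

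Let $\hat Q$ have worst-case error $\varrho$. We know that $\varrho\gtrsim N^{-1/2}$. Set $k=C_0k_N$, for a large absolute integer $C_0$, and $\lambda=N/k\le N^{-1/2}$. Choose $x_1,\dots,x_k$, with response laws $F_j$, and disjoint sets $D_j$ such that
$$a=\frac1k\sum_jF_j(D_j)\ge\frac{\kappa(k)}2\ge\frac{\kappa(k_N)}{2C_0}.$$
It suffices to prove that $a\lesssim\varrho+N^{-1/2}$.

**Poisson sampling.** Let $\Pi$ be a finite measure on triples $(j,y,r)$. Suppose that its normalization, with $X=x_j$, belongs to $\mathcal M(f)$. Draw a Poisson process with intensity $\Pi$, and apply $\hat Q$ to $N$ randomly chosen points. Return a fixed distribution if there are fewer than $N$. By Chebyshev's inequality, for $|h|\le1$,
$$E\Big|\hat Q(h)-\frac{\Pi(h)}{4N}\Big|\le\varrho+C\Big|\frac{\Pi(1)}{4N}-1\Big|+\frac CN.\tag{S.10}$$
Under each prior below, the average of the right side is at most $\varepsilon=\varrho+CN^{-1/2}$. We count the latent indices and all randomization as part of the data.

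**The base prior.** Declare each index *heavy* with probability $\lambda$, and *light* otherwise, independently. Respondents and nonrespondents each have intensity 1 at a heavy index and $\lambda$ at a light one. Responses at $j$ follow $F_j$. Write $P_0$ for the resulting mixture law of the data.

Let $u_j$ and $v_j$ count the respondents and nonrespondents at $j$. The posterior odds that $j$ is light are
$$(1-\lambda)\lambda^{u_j+v_j}e^{-2\lambda}:\lambda e^{-2}.$$
If $u_j+v_j=1$, the posterior probability is $\omega+O(\lambda)$, where $\omega=1/(1+e^{-2})$. If $u_j+v_j\ge2$, it is $O(\lambda)$. Define the statistic
$$Z=\omega\sum_{j:\,(u_j,v_j)=(1,0)}\hat Q(D_j).$$

**The missingness model forces $Z$ to be large.** The $F_l$ have no atoms. By Lyapunov's convexity theorem, each $D_j$ can be split into $2m$ sets that have equal probability under every $F_l$. Pair these sets. For light $j$, let $s(y)$ take opposite random signs on the members of each pair, independently across pairs. Put $s=0$ elsewhere.

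Replace $F_j$ by the probability law $(1+sI_{D_j})F_j$. The response probability is still $1/2$, so (S.10) applies with $h=s$. The target is
$$\frac{\Pi(s)}{4N}=\frac1{2k}\sum_{j\text{ light}}F_j(D_j).$$
Its expected distance from $a/2$ is at most $\lambda$.

As $m\to\infty$, the probability that two observed responses fall in one pair tends to zero. Outside that event, the data and the heavy set have the same joint law as under the base prior. The signs within $D_j$ remain uniform unless $u_j\ge1$. Hence, outside that event,
$$E\{\hat Q(s)\mid\text{data}\}\le\sum_{j:\,u_j\ge1}\hat Q(D_j)\,P_0(j\text{ light}\mid\text{data})\le Z+C\lambda.$$
Apply Jensen's inequality to (S.10) and let $m\to\infty$. This gives
$$E_0(a/2-Z)_+\le\varepsilon+C\lambda.\tag{S.11}$$

**The outcome model forces $Z$ to be small.** Start again from the base prior. At each light index, change the respondent intensity to $\lambda(1+s_j/2)$, with independent signs $s_j$. The outcome model holds and $\pi_0\ge1/3$. Call the mixture law $P_1$.

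Take $h=\sum_{j\text{ light}}s_jI_{D_j}$. The prior mean of $\Pi(h)/(4N)$ is $(1-\lambda)a/8$. For a random sign $s$, put
$$A_u=E(1+s/2)^ue^{-\lambda s/2},\qquad B_u=E\,s(1+s/2)^ue^{-\lambda s/2}.$$
Given counts $(u,v)$ at $j$, the posterior mean of $s_jI(j\text{ light})$ is
$$\frac{(1-\lambda)\lambda^{u+v}e^{-2\lambda}B_u}{(1-\lambda)\lambda^{u+v}e^{-2\lambda}A_u+\lambda e^{-2}}.$$
This is at least $-\lambda$ for $u=0$, and it is nonnegative for $u\ge1$. At $(1,0)$ it equals $\omega/2+O(\lambda)$.

Since $\hat Q$ is a probability distribution, it follows that $E_1\hat Q(h)\ge E_1Z/2-C\lambda$. By (S.10),
$$E_1Z\le a/4+2\varepsilon+C\lambda.\tag{S.12}$$

**The two mixtures are close.** Under $P_0$ and $P_1$, the counts are independent across indices. The remaining data have the same conditional law given the counts. At one index, the probabilities of $(u,v)$ differ by
$$(1-\lambda)e^{-2\lambda}\frac{\lambda^{u+v}}{u!\,v!}(A_u-1).$$
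Here $A_0-1=O(\lambda^2)$, $A_1-1=O(\lambda)$ and $|A_u-1|\le2(3/2)^u$.

In the $\chi^2$ divergence, bound the denominator below by its light component for $u\le1$. For $u\ge2$, use its heavy component $\lambda e^{-2}/(u!\,v!)$. The divergence at one index is then $O(\lambda^3)$. Therefore
$$\chi^2(P_1,P_0)\le\exp(Ck\lambda^3)-1\le\exp(C/C_0^2)-1.$$
Choose $C_0$ so that the total variation distance is at most $1/4$. By (S.11),
$$E_1Z\ge E_1\min(Z,a/2)\ge E_0\min(Z,a/2)-a/8\ge3a/8-\varepsilon-C\lambda.$$
Comparison with (S.12) gives $a/8\le3\varepsilon+C\lambda$, as required. ∎

### S5. Proof of the upper bound in Theorem 6

We may assume that $N$ is large. We use the following theorem of Chan, Diakonikolas, Valiant and Valiant (2014). Given $n$ observations from each of two unknown distributions on $m$ points, there is a test with both error probabilities at most $1/3$ that distinguishes equality from an $L_1$ distance of at least
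$$C\max(m^{1/2}n^{-3/4},\ m^{1/4}n^{-1/2}).\tag{S.13}$$

Let $P$ be the law of $X$, and let $P'$ be its law among respondents. Write $f_x=f(\cdot\mid x)$ and $Pf=\int f_x\,dP(x)$. We shall test $P=P'$ against a large value of $\|Pf-P'f\|_1$.

**Decomposing the outcome model.** Start with $e_0=0$, and let $\gamma_j=\sup_x\int(f_x-e_j)_+$. Choose an $x$ attaining at least $\gamma_j/2$, and set $e_{j+1}=\max(e_j,f_x)$. The $\gamma_j$ are nonincreasing, so
$$k\gamma_k/2\le\int e_k\le k\kappa(k).$$

Let $\bar k$ be the largest power of two not exceeding $k_N$. For $k=1,2,4,\dots,\bar k$, put
$$f_x^k=\min(f_x,e_k)-\min(f_x,e_{\lfloor k/2\rfloor}).$$
Then $0\le f_x^k\le e_k$ and $\int f_x^k\le4\kappa(k)$. The remainder $f_x-\sum_kf_x^k$ has mass at most $2\kappa(\bar k)$.

Complete $f_x^k/\{4\kappa(k)\}$ to a probability law $q_x^k$ by placing the missing mass on a dummy point. All the laws $q_x^k$ are bounded above by one measure $G_k$ of mass at most $2k$. Moreover,
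$$\|Pf-P'f\|_1\le4\kappa(\bar k)+\sum_k4\kappa(k)\,\|Pq^k-P'q^k\|_1.\tag{S.14}$$

**Reduction to a finite alphabet.** We use rejection sampling from a shared list, as in Harsha et al. (2010). Draw a list of $\lceil2k\log N\rceil$ independent points from the normalization of $G_k$. Given $x$, scan the list and accept each point with probability $dq_x^k/dG_k$. Output the position of the first accepted point, or 0 if there is none.

Averaged over the list, the failure probability is at most $1/N$ and does not depend on $x$. Given success, the accepted point has law $q_x^k$.

Given the list, let $D$ be the $L_1$ distance between the output laws under $P$ and $P'$. The list and the output determine the accepted point, so
$$ED\ge\tfrac12\|Pq^k-P'q^k\|_1.$$
Suppose that the last norm exceeds some $\epsilon\ge N^{-1/2}$. Since $D\le2$, a list has $D\ge\epsilon/4$ with probability at least $\epsilon/8$. Among $N$ independent lists, at least one has this property, except with probability $e^{-\sqrt N/8}$.

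**The test.** The first half of the data supplies a sample from $P$. The respondents in the second half supply $\lfloor\eta N/4\rfloor$ draws from $P'$, except with probability $O(1/N)$.

For each $k$ and each of $N$ lists, transform both samples as above. Apply the test in (S.13) to $C\log N$ disjoint blocks, and take a majority vote. Each resulting test has error probabilities at most $N^{-3}$. Reject if any of them rejects.

For $k\le k_N$ we have $\max(k^{1/2}N^{-3/4},k^{1/4}N^{-1/2})\lesssim k^{1/3}N^{-1/2}$. Thus, except with probability $O(1/N)$, the combined test accepts when $P=P'$, and rejects when some $k$ has
$$\|Pq^k-P'q^k\|_1>C(\log N)^{5/4}k^{1/3}N^{-1/2}.$$
By (S.14), such a $k$ exists whenever $\|Pf-P'f\|_1$ exceeds
$$\Psi=C(\log N)^3N^{-1/2}\max_{k\le k_N}k^{1/3}\kappa(k).$$

**The estimator.** On acceptance, return the empirical law of the observed responses. Otherwise return the imputed law $N^{-1}\sum_if_{x_i}$.

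If $\pi_0\equiv1/2$, then $P=P'$. The test accepts with probability $1-O(1/N)$, and the error is $O(N^{-1/2})$.

If the outcome model holds, the imputed law has error $O(N^{-1/2})$. The empirical law has error at most $CN^{-1/2}+\|Pf-P'f\|_1$. When this norm exceeds $\Psi$, the empirical law is returned with probability $O(1/N)$. In every case the error is $O(\Psi)$. ∎
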